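# Sharp Bounds for the Number of Runs after a Linear Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with $k$ parameters is fitted by least squares to $N$ independent normal observations. We prove that, for every design, the fit changes the expected number of runs of residual signs by at most $k/2$. Both extremes are attained. More generally, a centered normal vector with covariance $\Sigma\preceq I$ and positive variances has on average at least $(1+\operatorname{tr}\Sigma)/2$ runs. We determine the cases of equality. If the leverages of the fit are bounded away from one, the binomial law for $N-k$ independent observations is asymptotically least favorable for the test that rejects for too few runs. This holds uniformly over such designs as $N-k\to\infty$, even with $k$ proportional to $N$. As a by-product, a standard normal combination of any $d$ continuous orthonormal functions on an interval has on average at least $(d-1)/2$ zeros.

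## 1. Introduction

A fitted model is judged by its residuals. Let $Y_i\sim\mathcal N(\mu_i,\sigma_i^2)$, $i=1,\dots,N$, be independent ordered observations whose variances are known up to a common factor. The model states that $\mu$ lies in a given linear space of dimension $k<N$. After a weighted least squares fit, the residuals $X_i=(Y_i-\hat\mu_i)/\sigma_i$ are centered and normal with covariance $I-H$, where $H$ is an orthogonal projection of rank $k$. We call $H$ the *design* and its diagonal entries the *leverages*.

The statistic $\chi^2=\sum X_i^2$ has $N-k$ degrees of freedom for every design, but it does not use the order of the data. Order is probed by *runs*, the maximal stretches of residuals of equal sign. The simplest such statistic is the number of runs, $R$. For $n$ independent fair signs it is distributed as
$$R_n=1+\operatorname{Binomial}(n-1,\tfrac12).$$
After a fit the signs are dependent, and the law of $R$ varies with $H$.

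The classical theory of runs is in [1, 2], and Geary [3] studied the count of sign changes as a test on regression residuals. For a completely specified model, exact laws are known for the longest run [4] and for the largest $\chi^2$ weight of a run, introduced by Beaujean and Caldwell [5]. The latter authors point out that the rule $N\to N-k$ does not carry over to their statistic. They turn to simulation, in which ignoring the fit is conservative. Their later application with Reimann [6] fits several hundred background parameters. For serial correlation, Durbin and Watson [7] met the same difficulty with two bounds that hold for all designs. We know of no sharp bounds of that kind for the number of runs.

Our goal is to supply them. We show that for every design
$$\frac{N-k+1}{2}\le \mathbb E R\le\frac{N+k+1}{2}.\tag{1}$$
If the leverages are bounded away from one, the whole distribution of $R$ lies asymptotically between those of $R_{N-k}$ and $k+R_{N-k}$.

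Inequality (1) is a lower bound on the length of a spherical curve. The link between length and expected sign changes is classical; see Edelman and Kostlan [8]. Asymptotic counts are known for special systems, for example $n/\sqrt3$ real zeros for random orthogonal polynomials of degree $n$ under conditions on the measure [9]. Our bound is non-asymptotic and requires no such structure.

The proof uses a potential of a cumulative Gram matrix. Cumulative mass was used for Lieb–Thirring inequalities by Benguria and Loss [10], and in matrix form by Read and Schulz [11]. Trace potentials along rank-one updates appear in [12]. The additional step here is to compress the matrix to a moving hyperplane, so that the updates leave the potential unchanged.

In Sec. 2 we derive (1) and state the results on the distribution of $R$. In Sec. 3 we show that ignoring the fit can be far from conservative. Limitations are discussed in Sec. 4. The appendix treats curves of nearly minimal length and contains the remaining proofs.

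## 2. Runs statistic

We work under a hypothesis $\mathcal H$ that is wider than least squares:

1. $X=(X_1,\dots,X_N)$ is centered and normal, with covariance $\Sigma\preceq I$.
2. The variances $c_i=\Sigma_{ii}$ are positive.

Put $d=\operatorname{tr}\Sigma$, so that $d=N-k$ for least squares. A residual of leverage one vanishes identically and is omitted. This lowers $N$ and $k$ by one and leaves $d$ unchanged.

Write the rows of $\Sigma^{1/2}$ as $\sqrt{c_i}\,u_i$ with $|u_i|=1$. With $Z$ a standard normal vector, we may take
$$X_i=\sqrt{c_i}\,\langle u_i,Z\rangle,\qquad \sum_i c_iu_iu_i^T\preceq I,\tag{2}$$
where the sum equals $\Sigma$. Conversely, any unit vectors and positive weights that obey the inequality in (2) define a vector satisfying $\mathcal H$, with $d=\sum c_i$.

Join $u_i$ to $u_{i+1}$ by a shortest great-circle arc, of length $\theta_i$. Let $L=\sum\theta_i$ be the length of the resulting path. Rotation invariance gives $P(X_iX_{i+1}<0)=\theta_i/\pi$, hence
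$$\mathbb ER=1+L/\pi.\tag{3}$$
We shall prove that $L\ge\frac\pi2(d-1)$. This is trivial for $N=1$, so let $N\ge2$. The plan is to find a quantity that grows at most at unit speed along the path and must gain about $\pi/2$ per dimension.

**The potential.** Let $0\prec A\prec I$ and let $u$ be a unit vector. With respect to $\mathbb Ru\oplus u^\perp$, write
$$A=\begin{pmatrix}a&b^T\\ b&B\end{pmatrix},$$
and define
$$\Phi=\operatorname{tr}\arcsin\sqrt B,\qquad g=-(B-B^2)^{-1/2}b.$$
Keep $A$ fixed and move $u$ with unit velocity $t\in u^\perp$. Transport an orthonormal basis of $u^\perp$ by $e_j'=-\langle e_j,t\rangle u$. In this basis $B'=-(tb^T+bt^T)$. For every function $\varphi$ that is smooth on $(0,1)$ it follows that
$$\big(\operatorname{tr}\varphi(B)\big)'=-2\langle t,\varphi'(B)b\rangle,\qquad\text{in particular}\quad\Phi'=\langle t,g\rangle.\tag{4}$$
Since $(B-B^2)^{-1}=B^{-1}+(I-B)^{-1}$, we have
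$$1-|g|^2=\big[a-\langle b,B^{-1}b\rangle\big]+\big[1-a-\langle b,(I-B)^{-1}b\rangle\big].\tag{5}$$
The brackets are Schur complements of $A$ and $I-A$, so both are positive. Thus $|g|\le1$ and $\Phi'\le1$.

**Near-projections.** Call $\Sigma$ a *near-projection* if at most one of its eigenvalues, counted with multiplicity, lies in $(0,1)$. Assume this for the moment. For $0<\kappa<1/4$ put
$$A_i=\kappa I+(1-2\kappa)\sum_{j\le i}c_ju_ju_j^T.\tag{6}$$
Let $u$ travel along the path, with $A=A_i$ on the arc from $u_i$ to $u_{i+1}$. On arrival at $u_{i+1}$, replace $A_i$ by $A_{i+1}$. This changes only the entry $a$, so $B$ and $\Phi$ do not jump.

At the start $B=\kappa I$. At the end $B$ is a compression of $\kappa I+(1-2\kappa)\Sigma$. All its eigenvalues are at least $\kappa$, and at least $\lfloor d\rfloor-1$ of them equal $1-\kappa$. Since $\lfloor d\rfloor-1>d-2$, for small $\kappa$ we obtain
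$$L\ \ge\ \int_0^L\langle t,g\rangle\,ds\ =\ \Phi_{\rm end}-\Phi_{\rm start}\ \ge\ \frac\pi2(d-2).\tag{7}$$

**General covariances.** The length depends only on the diagonal and first off-diagonal of $\Sigma$. We claim that for every $0\preceq\Sigma\preceq I$ there is a near-projection $0\preceq\Sigma^*\preceq I$ with
$$\Sigma^*_{ii}=\Sigma_{ii},\qquad \Sigma^*_{i,i+1}\ge\Sigma_{i,i+1}\quad\text{for all }i.\tag{8}$$
The near-projections form a compact set, so it suffices to treat $0\prec\Sigma\prec I$.

Maximize $\sum_i\Sigma^*_{i,i+1}$ over $0\preceq\Sigma^*\preceq I$ subject to (8). These constraints are affine and hold at the interior point $\Sigma$, so Lagrange multipliers exist [13, Thm. 28.2]. That is, there are $y_i\in\mathbb R$ and $z_i\ge0$ such that the maximizer also maximizes
$$\sum_iy_i\Sigma^*_{ii}+\sum_i(1+z_i)\Sigma^*_{i,i+1}=\operatorname{tr}(J\Sigma^*)$$
over all $0\preceq\Sigma^*\preceq I$. Here $J$ is symmetric and tridiagonal. The maximizer must be the identity on the positive eigenspaces of $J$ and vanish on the negative ones. All entries $J_{i,i+1}$ are nonzero, so a vector in $\ker J$ is determined by its first coordinate. Thus $\dim\ker J\le1$, which proves the claim.

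By (8), $\Sigma^*$ has the same trace as $\Sigma$ and angles $\theta_i^*\le\theta_i$. Hence $L\ge\frac\pi2(d-2)$ holds under $\mathcal H$ in general. Apply this to $q$ independent copies of $X$ placed end to end:
$$qL+(q-1)\frac\pi2\ge\frac\pi2(qd-2).$$
Dividing by $q$ and letting $q\to\infty$ shows that the *excess length* is nonnegative:
$$\delta\equiv L-\frac\pi2(d-1)\ge0.\tag{9}$$

Finally, $\tilde X_i=(-1)^iX_i$ satisfies $\mathcal H$ with the same variances, and almost surely
$$R(X)+R(\tilde X)=N+1.\tag{10}$$
Equations (3), (9) and (10) give the inequalities in the following theorem. The case of equality is settled in the appendix.

**Theorem 1.** *Under $\mathcal H$,*
$$\frac{d+1}2\le\mathbb ER\le N-\frac{d-1}2.$$
*Equality holds on the left if and only if $d$ is an integer and the indices split into $d$ consecutive blocks, with correlation one within blocks and zero between them. In particular, (1) holds for every design.*

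Both ends of (1) are attained for all $k<N$. Split the indices into $N-k$ consecutive blocks, and let $I-H$ project onto the vectors that are constant on each block. Then $R$ has exactly the law of $R_{N-k}$. Alternating the signs as in (10) gives a design for which $R$ has the law of $k+R_{N-k}$. We call these the *extremal designs*.

**Corollary 1.** *Let $f_1,\dots,f_d$ be continuous real functions on an interval, orthonormal with respect to some measure. Let $Z_1,\dots,Z_d$ be independent standard normal variables. Then $\sum Z_jf_j$ has on average at least $(d-1)/2$ sign changes, and hence at least that many zeros. The bound is attained.*

*Proof.* Put $f=(f_1,\dots,f_d)^T$. By orthonormality, $I$ lies in the closed convex cone generated by the matrices $f(x)f(x)^T$. So for $0<\varepsilon<1$ there are points $x_1<\dots<x_N$ with $f(x_i)\ne0$, and weights $w_i>0$, such that
$$(1-\varepsilon)I\preceq\sum_i w_if(x_i)f(x_i)^T\preceq I.$$
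Apply Theorem 1 to $X_i=\sqrt{w_i}\,\langle f(x_i),Z\rangle$ and let $\varepsilon\to0$. Equality holds for the piecewise linear hat functions on $[1,d]$ with counting measure on the integers. ∎

A significance test needs more than the mean. The next two results are proved in the appendix. The first places no condition on the design, and its constants are not optimized.

**Theorem 2.** *For least squares residuals from any design, with $d=N-k$ and $0<\varepsilon<1/6$, each of*
$$P\Big(R\le\frac{N-k+1}2-8\varepsilon d\Big)\quad\text{and}\quad P\Big(R\ge\frac{N+k+1}2+8\varepsilon d\Big)$$
*is at most $\exp(-\varepsilon^{13}d/16)$.*

The second works on the scale $\sqrt d$, where the critical values are found.

**Theorem 3.** *For each $\eta\in(0,1]$ there is a function $\epsilon_\eta(d)$, tending to zero as $d\to\infty$, with the following property. If $\mathcal H$ holds and all $c_i\ge\eta$, then for all $r$*
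$$P(R\le r)\le P(R_{\lceil d\rceil}\le r)+\epsilon_\eta(d),$$
$$P(R\ge r)\le P(N-\lceil d\rceil+R_{\lceil d\rceil}\ge r)+\epsilon_\eta(d).$$

For least squares the condition says that all leverages are at most $1-\eta$. Asymptotically valid $p$-values are then
$$p_{\rm few}=P(R_{N-k}\le R_{obs}),\qquad p_{\rm many}=P(R_{N-k}\ge R_{obs}-k)\tag{11}$$
for too few and too many runs, respectively. Each is exact for the corresponding extremal designs, which satisfy the leverage condition when their blocks have size at most $1/\eta$.

## 3. Example

Consider a spectrum with equal variances, divided into $k$ segments of $m\ge2$ bins, so that $N=km$. A constant background is fitted in each segment. Adjacent residuals have correlation $-1/(m-1)$ within a segment and zero across a boundary. By (3),
$$\mathbb ER=\frac{N+1}2+\frac k\pi\,(m-1)\arcsin\frac1{m-1}.$$
The shift per parameter equals the extreme value $1/2$ at $m=2$ and decreases to $1/\pi$ as $m$ grows. If instead an alternating offset proportional to $(-1)^i$ is fitted in each segment, (10) gives the opposite shift.

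In both cases $c_i\ge1/2$, and Proposition 2 of the appendix gives $\operatorname{Var}R=O(N)$. Suppose that $k/\sqrt N\to\infty$ and the fit is ignored. The correct model is then rejected with probability tending to one: for too many runs in the first case, and for too few in the second. So the conservative behavior observed in [5] for the weighted statistic does not extend to $R$.

For a numerical illustration take $N=24576$ and $k=768$. These sizes occur in [6], with quadratic rather than constant segments. Our two designs have $m=32$ and means of about $12533$ and $12044$. The one-sided 5% critical values, in the normal approximation to the binomial law, are as follows.

| Calibration | Too few runs | Too many runs |
|---|---|---|
| Fit ignored | $R\le12159$ | $R\ge12418$ |
| Eq. (11) | $R\le11777$ | $R\ge12800$ |

Both means lie about $3.1$ standard deviations of $R_N$ away from $(N+1)/2$. They fall in the rejection regions of the first row and outside those of the second.

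If instead $k=o(\sqrt N)$, the two bounds of Theorem 3 merge. The usual normal limit for $R$ then holds for every sequence of designs with leverages bounded away from one.

## 4. Discussion

With normal errors, each linearly fitted parameter is worth at most half a run on average. Under the leverage condition, the replacement $N\to N-k$ gives the asymptotically worst case for the test against too few runs. The number $M$ of success runs used in [5] satisfies $|2M-R|\le1$ and $\mathbb EM=\mathbb ER/2$, so the results apply to it as well.

The hypothesis $\mathcal H$ also covers linear smoothers. If $H$ is any matrix that reproduces the standardized mean and $\|I-H\|\le1$, Theorems 1 and 3 apply with $d=\operatorname{tr}\big((I-H)(I-H)^T\big)$. Correlated normal noise is covered after rescaling, with $d=\operatorname{tr}\Sigma/\|\Sigma\|$.

Theorem 3 has two limitations: it is asymptotic, with no explicit rate, and it assumes $c_i\ge\eta$. For a design that violates this condition, one may discard the residuals with $c_i<\eta$ and apply the theorem to the rest, with the smaller trace. We do not know whether $P(R\le r)\le P(R_{N-k}\le r)$ holds exactly for all designs and all $r$. Nonlinear fits, non-normal errors and the distribution of the run weights are not treated here.

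## Appendix

### Near-Extremal Paths and the Distribution of $R$

We use the following known results. Throughout, $Z$ is a standard normal vector.

**Fact 1** [12, Thm. 3.1]. If $\sum v_iv_i^T=I$ in $\mathbb R^d$ and $0<\varepsilon<1$, there are $s_i\ge0$, at most $\lceil d/\varepsilon^2\rceil$ of them nonzero, with
$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2I\preceq\sum s_iv_iv_i^T\preceq I.$$

**Fact 2** [14, Thms. 3.20 and 5.6]. If $f$ is $\ell$-Lipschitz and $x>0$, then $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$ and $P(f(Z)\le\mathbb Ef(Z)-x)\le e^{-x^2/(2\ell^2)}$.

**Fact 3** (Rice formula [15, Thm. 6.2]). Let $\xi,\zeta$ be jointly normal $C^1$ processes on two compact intervals, almost surely with only simple zeros. Suppose $(\xi(s),\zeta(s'))$ has a density $p_{s,s'}$ for all $s,s'$. The expected product of their numbers of zeros is
$$\iint p_{s,s'}(0,0)\;\mathbb E\big[\,|\xi'(s)\zeta'(s')|\ \big|\ \xi(s)=\zeta(s')=0\big]\,ds\,ds'.$$

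*Proof of Theorem 2.* Apply Fact 1 to $v_i=\sqrt{c_i}\,u_i$ in the range of $\Sigma$. The new weights $s_ic_i$ obey the inequality in (2) and sum to at least $(1-4\varepsilon)d$. At most $2d/\varepsilon^2$ of them are nonzero. Keep only the indices of weight at least $\varepsilon^3$, so that the remaining weight is at least $(1-6\varepsilon)d$.

Renumber these indices in order, and let $R'$ be the number of runs of $\xi_i=\langle u_i,Z\rangle$. Then $R'\le R$, and Theorem 1 gives $\mathbb ER'\ge(d+1)/2-3\varepsilon d$.

Put $\psi(x)=\min(x_+/\varepsilon^3,1)$ and
$$f=1+\sum_i\big[\psi(\xi_i)\psi(-\xi_{i+1})+\psi(-\xi_i)\psi(\xi_{i+1})\big].$$
Then $R'-2\,\#\{i:|\xi_i|<\varepsilon^3\}\le f\le R'$, whence $\mathbb Ef\ge(d+1)/2-7\varepsilon d$.

Each partial derivative of $f$ in $\xi$ has modulus at most $2\varepsilon^{-3}$, and $\sum u_iu_i^T\preceq\varepsilon^{-3}I$ over the retained indices. The squared Lipschitz constant of $f$ in $Z$ is therefore at most $8d\varepsilon^{-11}$. Fact 2 gives the first bound, and (10) gives the second. ∎

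The main ingredient of Theorem 3 is a stability statement for (9): a path of nearly minimal length has little more than $d$ arcs of appreciable size.

**Proposition 1.** *For $\eta,\beta,\varepsilon\in(0,1]$ there is $C=C(\eta,\beta,\varepsilon)$ such that, under $\mathcal H$ with all $c_i\ge\eta$,*
$$\#\{i:\theta_i\ge\beta\}\le(1+\varepsilon)d+C(\delta+1).$$

*Proof.* Take $\Sigma^*$ from (8). Applying (9) to $\Sigma^*$ gives $\sum(\theta_i-\theta_i^*)\le\delta$. So at most $2\delta/\beta$ indices have both $\theta_i\ge\beta$ and $\theta_i^*<\beta/2$. After halving $\beta$ we may therefore assume that $\Sigma$ is a near-projection.

Use the matrices (6), with $\kappa$ small enough for (7). Since $|t-g|^2\le2-2\langle t,g\rangle$,
$$D\equiv\int_0^L|t-g|^2\,ds\le2\delta+\pi.\tag{A.1}$$

*A second potential.* Fix a small $\sigma>0$ with $\sqrt\sigma\le\beta/2$ and $\sigma\le\eta/100$. Put
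$$\Lambda=\log\det(B+\sigma I),\qquad\|x\|_*^2=\langle x,(A+\sigma I)^{-1}x\rangle.$$
Like $\Phi$, the function $\Lambda$ does not jump. At the end of the path at most $d+1$ eigenvalues of $B$ differ from $\kappa$. The net increase of $\Lambda$ is therefore at most $(d+1)\log(2/\sigma)$.

By (4), $\Lambda'=2\langle t,Qg\rangle$, where $Q=(B-B^2)^{1/2}(B+\sigma I)^{-1}$ satisfies $0\preceq Q\preceq I/(2\sqrt\sigma)$. By polarization,
$$\Lambda'\ge-\tfrac12\langle t-g,Q(t-g)\rangle\ge-\frac{|t-g|^2}{4\sqrt\sigma}.$$
Consequently
$$\int_0^L(\Lambda')_+\,ds\le(d+1)\log\frac2\sigma+\frac D{4\sqrt\sigma}.\tag{A.2}$$
Cramer's rule gives $\|u\|_*^2=\det(B+\sigma I)/\det(A+\sigma I)$. Along a single arc, $\Lambda$ and $\log\|u\|_*^2$ thus have the same increments.

*The gain on one arc.* Call an arc with $\theta_i\ge\beta$ *regular* if $|t-g|\le\eta/100$ at some point $u$ within distance $\sqrt\sigma$ of its start. By (A.1), at most $10^4D/(\eta^2\sqrt\sigma)$ arcs with $\theta_i\ge\beta$ fail to be regular.

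Consider a regular arc and such a point $u$. From $A_i\succeq\frac\eta2u_iu_i^T$ we get $\|u_i\|_*^2\le2/\eta$. Every unit vector has $\|\cdot\|_*\le\sigma^{-1/2}$, so
$$\|u\|_*\le\sqrt{2/\eta}+1\le\sqrt{6/\eta}.$$
The Schur complement formula and (5) now yield
$$\begin{aligned}
\frac\eta6\le\|u\|_*^{-2}&=a+\sigma-\langle b,(B+\sigma I)^{-1}b\rangle\\
&=\big[a-\langle b,B^{-1}b\rangle\big]+\sigma+\sigma\langle g,(I-B)(B+\sigma I)^{-1}g\rangle\\
&\le1-|g|^2+\sigma+\sigma\langle g,(B+\sigma I)^{-1}g\rangle\\
&\le4|t-g|+\sigma+\sigma\langle t,(B+\sigma I)^{-1}t\rangle.
\end{aligned}$$
The last step uses $|g|\le|t|=1$ and $\|\sigma(B+\sigma I)^{-1}\|\le1$.

Since $t\in u^\perp$, block inversion gives $\langle t,(B+\sigma I)^{-1}t\rangle\le\|t\|_*^2$. Hence $\sigma\|t\|_*^2\ge\eta/9$. The point $v=u\cos(\beta/2)+t\sin(\beta/2)$ lies on the same arc. For $\sigma$ small in terms of $\beta$ and $\eta$,
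$$\|v\|_*\ge\sin(\beta/2)\frac{\sqrt\eta}{3\sqrt\sigma}-\sqrt{6/\eta}\ge\frac{\beta\sqrt\eta}{8\sqrt\sigma}.$$
So $\Lambda$ increases by at least $\log\big(\beta^2\eta^2/(128\sigma)\big)$ between $u_i$ and $v$.

Choose $\sigma=\sigma(\eta,\beta,\varepsilon)$ so small that this gain is at least $\log(2/\sigma)/(1+\varepsilon)$. By (A.2) and (A.1), there are at most $(1+\varepsilon)d+C(\delta+1)$ regular arcs. Adding the irregular ones proves the claim. ∎

*Equality in Theorem 1.* The stated block structure clearly gives equality. Conversely, let $\delta=0$. Let $n$ be the number of maximal consecutive blocks on which $u_i$ is constant, with directions $w_j$ and total weights $m_j$.

Placing $q$ independent copies of $X$ end to end gives a path with zero excess and $qn-1$ nonzero angles. Its weights and nonzero angles are bounded below independently of $q$. Proposition 1, with $q\to\infty$ and then $\varepsilon\to0$, gives $n\le d$.

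Testing (2) on each $w_j$ and summing gives
$$d+\sum_{j\ne l}m_l\langle w_j,w_l\rangle^2\le n.$$
Hence $n=d$ and the $w_j$ are orthogonal. ∎

We turn to the fluctuations. When all $c_i\ge\eta$, (2) implies
$$\sum_iu_iu_i^T\preceq I/\eta.\tag{A.3}$$

**Proposition 2.** *There is an absolute constant $C$ such that, under $\mathcal H$ with all $c_i\ge\eta$, every set $E\subset\{1,\dots,N-1\}$ satisfies*
$$\operatorname{Var}\sum_{i\in E}\mathbf 1\{X_iX_{i+1}<0\}\le C|E|/\eta.$$

*Proof.* For each $i$ separately, choose the sign for which the arc from $u_i$ to $\pm u_{i+1}$ has length $\vartheta_i\le\pi/2$. Let $J_i$ be the number of zeros of $\langle\cdot,Z\rangle$ on this arc. Almost surely, the $i$-th indicator equals $J_i$ or $1-J_i$ according to the sign chosen. It therefore suffices to bound $\sum_{i,j\in E}|\operatorname{Cov}(J_i,J_j)|$. Arcs with $\vartheta_i=0$ can be dropped.

Let $w_i$ be the midpoint of the arc and $t_i$ the unit tangent there. Both $w_i$ and $\vartheta_it_i$ are combinations of $u_i$ and $u_{i+1}$ with bounded coefficients. By (A.3), every unit vector $x$ satisfies
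$$\sum_i\big(\langle w_i,x\rangle^2+\vartheta_i^2\langle t_i,x\rangle^2\big)\le C/\eta.$$
Hence the numbers
$$r_{ij}^2=\langle w_i,w_j\rangle^2+\langle w_i,t_j\rangle^2+\langle t_i,w_j\rangle^2+(\vartheta_i^2+\vartheta_j^2)\langle t_i,t_j\rangle^2$$
satisfy $\sum_{i,j\in E}r_{ij}^2\le C|E|/\eta$. We show that $|\operatorname{Cov}(J_i,J_j)|\le Cr_{ij}^2$. The covariance is bounded by one, so we may assume that $r=r_{ij}$ is below a small absolute constant.

Parametrize the first arc as $u(s)=w_i\cos s+t_i\sin s$, $|s|\le\vartheta_i/2$, and the second likewise as $v(s')$. Then $\langle u,v\rangle$, $\langle u',v\rangle$ and $\langle u,v'\rangle$ are all $O(r)$, while $|\langle u',v'\rangle|\le|\langle t_i,t_j\rangle|+O(r)$.

The density in Fact 3 is thus $(2\pi)^{-1}+O(r^2)$. The two derivatives have conditional variances $1+O(r^2)$ and conditional covariance $\langle u',v'\rangle+O(r^2)$. For standard normal variables with correlation $\rho$, the mean absolute product is
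$$\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=\frac2\pi+O(\rho^2),$$
uniformly in $|\rho|\le1$. Therefore
$$\mathbb EJ_iJ_j=\vartheta_i\vartheta_j\big[\pi^{-2}+O(r^2+\langle t_i,t_j\rangle^2)\big]=\mathbb EJ_i\,\mathbb EJ_j+O(r^2).\qquad∎$$

**Proposition 3.** *Consider a sequence of vectors satisfying $\mathcal H$ with all $c_i\ge\eta$, where $\eta>0$ is fixed, $N\to\infty$ and $N-d=o(N)$. Then $(R-\mathbb ER)/\sqrt{N/4}$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Let $G$ be the correlation matrix, so that $G\preceq I/\eta$. Testing (2) on $u_i$ gives $\sum_{j\ne i}c_jG_{ij}^2\le1-c_i$. In the Hilbert–Schmidt norm, therefore,
$$\|G^{1/2}-I\|_{HS}^2\le\|G-I\|_{HS}^2\le(N-d)/\eta=o(N).\tag{A.4}$$
Realize the standardized vector as $\xi=G^{1/2}Z$, and take the rows of $G^{1/2}$ as the $u_i$. Put
$$S(x)=\sum_i\operatorname{sgn}x_i\operatorname{sgn}x_{i+1}=N+1-2R(x).$$
The variable $S(Z)$ is a sum of $N-1$ independent fair signs. It suffices to prove that $\operatorname{Var}(S(\xi)-S(Z))=o(N)$.

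Fix $\varepsilon>0$. Choose an odd smooth function $\psi$ with $|\psi|\le1$ and bounded first and second derivatives, within distance $\varepsilon$ of $\operatorname{sgn}$ in $L^2$ of the standard normal law. Put $F(x)=\sum\psi(x_i)\psi(x_{i+1})$. The gradient of $F(\xi)-F(Z)$ in $Z$ is
$$G^{1/2}\big(\nabla F(\xi)-\nabla F(Z)\big)+(G^{1/2}-I)\nabla F(Z).$$
The Hessian of $F$ is tridiagonal with bounded entries. The vector $\nabla F(Z)$ is centered, because $F$ is even, and its covariance is a band matrix of fixed width with bounded entries. By (A.4), both terms have mean square $o(N)$. Fact 2 gives $\operatorname{Var}(F(\xi)-F(Z))=o(N)$.

Next write $S(\xi)-F(\xi)=\sum h_i$ term by term, so that $\|h_i\|_2\le2\varepsilon$. By (A.4), only $o(N)$ indices have $|G_{i,i+1}|>1/2$. Their contribution has variance $o(N)$, by Proposition 2 for the signs and by Fact 2 for the smooth terms.

For the other indices let $P_i$ project onto the span of $u_i$ and $u_{i+1}$. Then $P_i\preceq2(u_iu_i^T+u_{i+1}u_{i+1}^T)$, so $\sum P_i\preceq4I/\eta$. Each $h_i$ is an even function of $P_iZ$, and so has no Hermite component of degree one. The components of degree $q$ of $h_i$ and $h_j$ have correlation at most $\|P_iP_j\|^q$ in modulus. Hence
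$$|\operatorname{Cov}(h_i,h_j)|\le4\varepsilon^2\operatorname{tr}(P_iP_j),$$
and these indices contribute variance at most $32\varepsilon^2N/\eta$.

The same bound applies to $S(Z)-F(Z)$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 3.* Take any sequence of admissible vectors with $d\to\infty$, and let $\zeta\sim\mathcal N(0,1)$. We show that for each fixed $x$
$$\limsup P\big(R\le d/2+x\sqrt d/2\big)\le P(\zeta\le x).\tag{A.5}$$
Monotonicity in $x$ and continuity of the normal law make this bound uniform in $x$. The central limit theorem for $R_{\lceil d\rceil}$ then gives the first assertion, and (10) gives the second.

By passing to subsequences, we may assume that either $\delta/\sqrt d\to\infty$ or $\delta=O(\sqrt d)$. We have $\mathbb ER=(d+1)/2+\delta/\pi$. Since $N\le d/\eta$, Proposition 2 gives $\operatorname{Var}R=O(d)$. In the first case, (A.5) follows from Chebyshev's inequality. Assume from now on that $\delta=O(\sqrt d)$.

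*Step 1: blocks.* By Proposition 1 there is a sequence $\beta\to0$ such that at most $(1+o(1))d$ angles satisfy $\theta_i\ge\beta$. Cut the index set at these places.

For large $d$ every resulting block has fewer than $K=\lceil2/\eta\rceil$ indices. Otherwise weight at least $2$ would lie within angle $K\beta$ of one direction, contradicting (2). The path inside a block therefore has length $\omega\le K\beta$. By (2) again, the total weight $m$ of the block is at most $1+o(1)$. Here and below, the estimates are uniform over blocks.

The block weights sum to $d$, and there are at most $(1+o(1))d$ of them. So for some $\gamma\to0$, all but $o(d)$ blocks have $m\ge1-\gamma$. Call these blocks *full*. Testing (2) on a direction from a full block shows that its inner product with any direction from another full block is $o(1)$.

Call a block *good* if it is full and has two full neighbors. All but $o(d)$ blocks are good.

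*Step 2: merging.* Replace the variables of each good block by the single variable
$$m^{-1/2}\sum_{i\in\text{block}}\sqrt{c_i}\,X_i=\sqrt m\,\langle\bar u,Z\rangle,\qquad\bar u=\frac1m\sum_{i\in\text{block}}c_iu_i.$$
Call the new vector $X'$, and mark its characteristics by primes.

The map $X\mapsto X'$ has orthonormal rows, so $\Sigma'\preceq I$. Each merged variable has the sign of some member of its block, so $R'\le R$. Since $|\bar u|^2\ge1-\omega^2$, all variances of $X'$ are at least $\eta/2$, and each merger lowers the trace by at most $2\omega^2$. With $\Omega$ the sum of $\omega$ over the good blocks,
$$0\le d-d'\le2K\beta\,\Omega.\tag{A.6}$$

*Step 3: merging shortens the path to first order.* Perform the mergers one at a time. Let $x_1,\dots,x_n$ be the directions in a good block, and let $p$ and $q$ be the current directions just before and after it. The new direction is $w=\bar u/|\bar u|=\bar u+O(\omega^2)$.

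Let $\ell_j$ be the fraction of the block weight carried by $x_1,\dots,x_j$. Then $\ell_j(1-\ell_j)\ge\eta/4$ for $j<n$, and
$$\bar u-x_1=\sum_{j<n}(1-\ell_j)(x_{j+1}-x_j),\qquad x_n-\bar u=\sum_{j<n}\ell_j(x_{j+1}-x_j).$$
By Step 1, $p$ and $q$ are nearly orthogonal to the block and to each other. The derivative of $\arccos$ at zero is $-1$. The combined length of the two outer arcs therefore grows by
$$\begin{aligned}
&\arccos\langle p,w\rangle-\arccos\langle p,x_1\rangle+\arccos\langle q,w\rangle-\arccos\langle q,x_n\rangle\\
&\qquad=\sum_{j<n}\big\langle x_{j+1}-x_j,\ \ell_jq-(1-\ell_j)p\big\rangle+o(1)\,\omega\\
&\qquad\le\big(1-\eta/4+o(1)\big)\,\omega.
\end{aligned}$$
Here we used $|\ell q-(1-\ell)p|\le1-\ell(1-\ell)(1+\langle p,q\rangle)$. The inner arcs, of total length $\omega$, disappear. Hence $L'\le L-\eta\Omega/5$ for large $d$.

Now apply (9) to $X'$ and use (A.6):
$$\frac\eta5\,\Omega\le L-L'\le\delta+\frac\pi2(d-d')\le\delta+\pi K\beta\,\Omega.$$
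Since $\beta\to0$, this gives $\Omega=O(\sqrt d)$. By (A.6), $d-d'=o(\sqrt d)$.

*Step 4: conclusion.* Theorem 1 gives $\mathbb ER'\ge d/2-o(\sqrt d)$. Only $o(d)$ blocks, each of bounded size, were left unmerged, so $d'\le N'\le(1+o(1))d$. Proposition 3 therefore applies to $X'$, and $(R'-\mathbb ER')/\sqrt{d/4}$ is asymptotically standard normal. As $R\ge R'$, (A.5) follows. ∎

## References

[1] A. Wald, J. Wolfowitz, On a test whether two samples are from the same population, Ann. Math. Statist. 11 (1940) 147–162.

[2] A. M. Mood, The distribution theory of runs, Ann. Math. Statist. 11 (1940) 367–392.

[3] R. C. Geary, Relative efficiency of count of sign changes for assessing residual autoregression in least squares regression, Biometrika 57 (1970) 123–127.

[4] J.-B. Aubin, S. Leoni-Aubin, A nonparametric lack-of-fit test for heteroscedastic regression models, C. R. Acad. Sci. Paris, Ser. I 349 (2011) 215–217.

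[5] F. Beaujean, A. Caldwell, A test statistic for weighted runs, J. Statist. Plann. Inference 141 (2011) 3437; arXiv:1005.3233.

[6] F. Beaujean, A. Caldwell, O. Reimann, Is the bump significant? An axion-search example, arXiv:1710.06642.

[7] J. Durbin, G. S. Watson, Testing for serial correlation in least squares regression I, Biometrika 37 (1950) 409–428.

[8] A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, Bull. Amer. Math. Soc. 32 (1995) 1–37.

[9] D. S. Lubinsky, I. E. Pritsker, X. Xie, Expected number of real zeros for random linear combinations of orthogonal polynomials, arXiv:1503.06376.

[10] R. D. Benguria, M. Loss, Connection between the Lieb–Thirring conjecture for Schrödinger operators and an isoperimetric problem for ovals on the plane, Contemp. Math. 362 (2004) 53–61.

[11] L. Read, M. R. Schulz, The sharp one-dimensional Lieb–Thirring inequality for the sum of eigenvalues, arXiv:2609.10478.

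[12] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721; arXiv:0808.0163.

[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.
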